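# A Short Proof That Sparse IRM Selects the Invariant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Banerjee (2025) state that invariant risk minimization (IRM) with an $L_0$ constraint selects exactly the invariant features, from a sample whose size is polynomial in the number of those features and logarithmic in the dimension. We give a short proof of this theorem. The argument compares two changes to the pooled least-squares predictor: deleting its spurious coefficients, and taking one gradient step in each environment. A single concentration bound transfers the comparison to the sample. The proof needs no eigendecomposition and no case analysis of the incorrect supports, and it removes the eigenvector assumption of the original result.

## 1 INTRODUCTION

A feature can predict the label well on training data even though its relation to the label changes between environments. IRM (Arjovsky et al., 2020) tries to exclude such features by asking one predictor to be optimal in every environment. Sparse IRM (Zhou et al., 2022) also limits the number of features that the predictor may use.

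The main statistical guarantee for this method is Theorem 1 of Du and Banerjee (2025). In a linear model with $k$ invariant features among $d$, it says that the invariant set has strictly smaller empirical IRM loss than every other set of at most $k$ features. This holds with probability $1-\delta$, given $\mathrm{poly}(k)\log(d|\mathcal E|/\delta)$ samples from each of the $|\mathcal E|$ environments.

Our proof starts from the spurious part $b$ of the pooled least-squares predictor on a candidate support. Deleting $b$ raises the risk by at most $\lambda\|b\|_2^2$, where $\lambda$ is a sparse eigenvalue. One gradient step in each environment shows that the IRM penalty is at least $\Delta^2\|b\|_2^2/\lambda$, where $\Delta$ measures how much the environments differ. A penalty weight of order $\lambda^2/\Delta^2$ therefore cancels everything gained from spurious features. What remains is the cost of omitting an invariant feature, which every incorrect support must pay.

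**Contributions:** We prove the theorem from two short lemmas, with an explicit penalty weight, sample size and margin. The only outside results are textbook facts about sub-Gaussian variables and nets. The same inequality gives Theorem 2 of Du and Banerjee (2025), which they prove separately. We do not revisit their analysis of iterative hard thresholding.

## 2 RELATED WORK

**Sparse IRM:** The model and the selection problem come from Zhou et al. (2022). Du and Banerjee (2025) generalize the model and revise the analysis, and theirs is the only proof of the resulting theorem that we know. It divides the penalty into three terms, bounds one of them spectrally, and treats supports with and without spurious features separately. We keep two observations from this line of work: the second-moment matrices of the environments differ by diagonal matrices, and an incorrect support must omit an invariant feature.

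**Invariant regression:** Variable selection by invariance goes back to Peters et al. (2016). Fan et al. (2024) give finite-sample guarantees for a gradient penalty, and Feng et al. (2026) treat that penalty for generalized linear models under an $L_0$ constraint. Gu et al. (2024) study an adversarial penalty which, for linear classes, is half the loss difference used here. These three papers cover more general models. They express the required weight through a supremum, over supports, of a ratio of bias to heterogeneity. Zhang et al. (2026) instead penalize differences between least-squares fits.

Our plan of proving a population gap and letting it absorb a localized sampling error follows Fan et al. (2024) and Gu et al. (2024). What we add is the direct comparison in Lemma 3, which settles the balance between bias and heterogeneity in this model, and the reduction of all sampling errors to one quadratic form. The gradient-step estimate is the usual descent lemma of smooth optimization, and the net argument is the standard one for covariance estimation (Vershynin, 2011).

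## 3 PROBLEM SETTING

We follow Appendices A and B and Equation (136) of Du and Banerjee (2025). Write $k=d_{\rm inv}$, $m=|\mathcal E|$ and $\operatorname{avg}_e=\frac1m\sum_{e\in\mathcal E}$. The letters $c,C,C_0$ denote positive absolute constants.

### 3.1 DATA GENERATION

In environment $e$ we observe at least $n$ independent copies of $(x^e,y)$, where $x^e=(x_{\rm inv},x_s^e,x_r)\in\mathbb R^d$ and

$$
y=\gamma^\top x_{\rm inv}+\epsilon_{\rm inv},\qquad
x_s^e=y\,\zeta_s+\alpha^e\odot\epsilon_s,\qquad
x_r=\zeta_r\odot\epsilon_r. \tag{1}
$$

The three blocks are the invariant, spurious and random features. Only the parameter $\alpha^e$ varies with $e$. Let $S_{\rm inv}$ be the set of the $k$ invariant coordinates, and let $\beta^*=(\gamma,0,0)$.

**Assumption 1.** The vector $x_{\rm inv}$ is sub-Gaussian. The noise coordinates are centered, sub-Gaussian, and independent of each other and of $x_{\rm inv}$. We write $\sigma^2=\operatorname{Var}(\epsilon_{\rm inv})>0$, and we absorb the scale of $\epsilon_s$ into $\alpha^e$ so that $\operatorname{Var}(\epsilon_{s,j})=1$.

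**Assumption 2.** We have $|\gamma_i|\ge\bar\gamma>0$ for all $i$, and $\mathbb E[x_{\rm inv}x_{\rm inv}^\top]\succeq c_{\min}I$ with $c_{\min}>0$.

**Assumption 3.** Put $\alpha_j^2=\operatorname{avg}_e(\alpha_j^e)^2$. There is $\Delta>0$ such that every spurious coordinate $j$ satisfies
$$\operatorname{avg}_e\big((\alpha_j^e)^2-\alpha_j^2\big)^2\ge\Delta^2.$$

These conditions follow from the model and Assumptions 1, 2, 3 and 5 of Du and Banerjee (2025). We do not use their Assumption 4 on eigenvectors or their Assumption 6 on restricted strong convexity.

Define the seminorms $\|u\|_e^2=\mathbb E(u^\top x^e)^2$ and $\|u\|_\Sigma^2=\operatorname{avg}_e\|u\|_e^2$, and set

$$
g=c_{\min}\bar\gamma^2,\qquad
\lambda=\max_e\ \max_{\|u\|_0\le k,\ \|u\|_2=1}\|u\|_e^2,\qquad
\kappa_{\rm inv}=\|\epsilon_{\rm inv}\|_{\psi_2}.
$$

Let $\kappa\ge1$ satisfy $\|u^\top x^e\|_{\psi_2}\le\kappa\|u\|_e$ for all $u$ and $e$. Appendix A.2 bounds $\lambda$ and $\kappa$ independently of $d$.

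### 3.2 THE SPARSE IRM LOSS

Let $\mathcal R^e(v)=\mathbb E(y-v^\top x^e)^2$, and let $\hat{\mathcal R}^e$ be its empirical version. Their averages over $e$ are $\mathcal R$ and $\hat{\mathcal R}$. Let $\mathrm{Sp}(S)$ be the space of vectors supported in $S$. Choose minimizers $\beta_S$ of $\mathcal R$ and $\beta_S^e$ of $\mathcal R^e$ on $\mathrm{Sp}(S)$.

Predictors range over a set $\mathcal K$, which is either $\mathbb R^d$ or the Euclidean unit ball. For the ball, we adopt the convention of Du and Banerjee (2025) that the population optima are normalized, so that $\beta^*\in\mathcal K$ and $\beta_S^e\in\mathcal K$ for $|S|\le k$. Their Equation (87) uses this convention, and Appendix C.2 shows that it cannot be dropped.

For $v\in\mathrm{Sp}(S)$, the minimax IRM loss with weight $\rho$ is

$$
\hat{\mathcal L}_S(v)=\hat{\mathcal R}(v)+\rho\operatorname{avg}_e\max_{w\in\mathrm{Sp}(S)\cap\mathcal K}\big[\hat{\mathcal R}^e(v)-\hat{\mathcal R}^e(w)\big]. \tag{2}
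$$

The loss of a support is $\hat{\mathcal L}(S)=\min_{v\in\mathrm{Sp}(S)\cap\mathcal K}\hat{\mathcal L}_S(v)$. Summing over environments instead of averaging multiplies every loss by $m$ and changes no comparison.

## 4 THEORETICAL RESULTS

**Theorem 1** (Selection of the invariant features). *Suppose that Assumptions 1–3 hold, that $0<\delta<1$, and that*

$$
\rho\ge1+\frac{2\lambda^2}{\Delta^2},\qquad
n\ge C\rho^2\kappa^2\Big(\kappa^2+\frac{\kappa_{\rm inv}^2}{g}\Big)\Big(k\log\frac{3d}{k}+\log\frac m\delta\Big). \tag{3}
$$

*Then, with probability at least $1-\delta$, every $S\ne S_{\rm inv}$ with $|S|\le k$ satisfies*

$$
\hat{\mathcal L}_S(v)\ \ge\ \hat{\mathcal L}_{S_{\rm inv}}(\beta^*)+g/4\qquad\text{for all }v\in\mathrm{Sp}(S). \tag{4}
$$

*In particular, $\hat{\mathcal L}(S_{\rm inv})<\hat{\mathcal L}(S)$ for all such $S$.*

The last assertion is Theorem 1 of Du and Banerjee (2025). Taking $v=\beta_S$ in (4) gives their Theorem 2. The proof is in Appendix B.

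**Remark 1.** With $\rho$ at its threshold, (3) reads $n\ge\mathrm{poly}(k)\log(dm/\delta)$ whenever the model constants are fixed or polynomial in $k$. No bound on $\|\zeta_s\|_2$ is needed, so this includes the all-ones vector $\zeta_s$ of Zhou et al. (2022). Appendix C.1 compares (3) with the earlier explicit bounds.

**Corollary 2** (Estimation error). *Under the same hypotheses, with probability at least $1-2\delta$, every minimizer $(\hat S,\hat\beta)$ of $\hat{\mathcal L}_S(v)$ over $|S|\le k$ and $v\in\mathrm{Sp}(S)\cap\mathcal K$ satisfies*

$$
\hat S=S_{\rm inv},\qquad
\|\hat\beta-\beta^*\|_2^2\le\frac{C\kappa^2\kappa_{\rm inv}^2}{c_{\min}}\cdot\frac{k+\log(m/\delta)}{n}.
$$

## 5 CONCLUSIONS

In model (1), the benefit of spurious features and the penalty they incur are controlled by the same quantity, the squared norm of their coefficients. Comparing the two removes the need for a uniform lower bound on the penalty. It also lets one argument handle every incorrect support, however weakly its spurious features depend on the label.

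## References

- Martin Arjovsky, Léon Bottou, Ishaan Gulrajani, and David Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2020.
- Jane Du and Arindam Banerjee. Computationally efficient methods for invariant feature selection with sparsity. In *Uncertainty in Artificial Intelligence*, PMLR 286:1112–1120, 2025.
- Jianqing Fan, Cong Fang, Yihong Gu, and Tong Zhang. Environment invariant linear least squares. *The Annals of Statistics*, 52(5):2268–2292, 2024.
- Yuxuan Feng, Shenglong Zhou, Xu Guo, and Lingchen Kong. Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149, 2026.
- Yihong Gu, Cong Fang, Peter Bühlmann, and Jianqing Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715, 2024.
- Jonas Peters, Peter Bühlmann, and Nicolai Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78(5):947–1012, 2016.
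- Roman Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2011.
- Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xiaozhu Zhang, Rahul Mazumder, and Armeen Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.
- Xiao Zhou, Yong Lin, Weizhong Zhang, and Tong Zhang. Sparse invariant risk minimization. In *International Conference on Machine Learning*, PMLR 162:27222–27244, 2022.

## A BACKGROUND AND PRELIMINARIES

### A.1 STANDARD FACTS

**Products and sums:** We have $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. For independent centered $U_i$, we have $\|\sum_iU_i\|_{\psi_2}^2\le C\sum_i\|U_i\|_{\psi_2}^2$ (Vershynin, 2018, Lemma 2.7.7 and Proposition 2.6.1).

**Bernstein's inequality:** Suppose $\|W\|_{\psi_1}\le K$ and $0<t\le K$. The mean of $n$ independent copies of $W$ differs from $\mathbb EW$ by more than $t$ with probability at most $2\exp(-cnt^2/K^2)$ (Vershynin, 2011, Corollary 5.17 and Remark 5.18).

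**Nets:** The unit sphere of a $p$-dimensional Euclidean space contains a set $\mathcal N$ of at most $9^p$ points such that $\max_{\|z\|=1}|q(z)|\le2\max_{z\in\mathcal N}|q(z)|$ for every quadratic form $q$ (Vershynin, 2011, Lemmas 5.2 and 5.4).

### A.2 SIZE OF THE CONSTANTS

The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $\lambda\le k\max_{e,j}\mathbb E(x_j^e)^2$.

For $\kappa$, use (1) to write $u^\top x^e=p^\top x_{\rm inv}+W$, where $W$ is a linear combination of noise coordinates. Independence gives $\|u\|_e^2=\mathbb E(p^\top x_{\rm inv})^2+\mathbb EW^2$. Let $\kappa_0$ bound the ratio of the $\psi_2$ norm to the $L^2$ norm for each noise coordinate and each linear form in $x_{\rm inv}$. The bound for sums and the triangle inequality allow $\kappa=C\kappa_0$. Under the normalization $\|x_{\rm inv}\|_2=1$ of Du and Banerjee (2025), the ratio for linear forms in $x_{\rm inv}$ is at most $C/\sqrt{c_{\min}}$.

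## B PROOF OF THEOREM 1

We prove a population gap, bound the sampling error, and combine the two.

### B.1 THE POPULATION GAP

We use three identities. First, least-squares orthogonality gives, for $v\in\mathrm{Sp}(S)$,

$$
\mathcal R(v)=\mathcal R(\beta_S)+\|v-\beta_S\|_\Sigma^2,\qquad
\mathcal R^e(v)=\mathcal R^e(\beta_S^e)+\|v-\beta_S^e\|_e^2. \tag{5}
$$

Second, $\epsilon_{\rm inv}$ is centered and independent of $(x_{\rm inv},x_r)$, so

$$
\mathcal R^e(v)=\sigma^2+\|v-\beta^*\|_e^2\qquad\text{if $v$ vanishes on the spurious coordinates.} \tag{6}
$$

Third, the environment enters $y-v^\top x^e$ only through the independent centered terms $v_j\alpha_j^e\epsilon_{s,j}$. Hence

$$
\mathcal R^e(v)=\mathcal R(v)+v^\top D^ev, \tag{7}
$$

where $D^e$ is diagonal, with entries $(\alpha_j^e)^2-\alpha_j^2$ on the spurious coordinates and zero elsewhere.

Fix $S\ne S_{\rm inv}$ with $|S|\le k$. Let $b$ be the spurious part of $\beta_S$, and write $\beta_S-\beta^*=a+b$. The population penalty and excess loss are

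$$
J=\operatorname{avg}_e\big[\mathcal R^e(\beta_S)-\mathcal R^e(\beta_S^e)\big]=\operatorname{avg}_e\|\beta_S-\beta_S^e\|_e^2,\qquad
G=\mathcal R(\beta_S)+\rho J-\sigma^2.
$$

**Lemma 3** (Population gap). *If $\rho\ge1+2\lambda^2/\Delta^2$, then*
$$G\ \ge\ \|a\|_\Sigma^2+\|b\|_\Sigma^2+J\ \ge\ g.$$

*Proof.* First delete $b$. The vector $\beta_S-b=\beta^*+a$ lies in $\mathrm{Sp}(S)$ and has no spurious part. Its risk equals $\mathcal R(\beta_S)+\|b\|_\Sigma^2$ by (5), and $\sigma^2+\|a\|_\Sigma^2$ by (6). Therefore

$$
G=\|a\|_\Sigma^2-\|b\|_\Sigma^2+\rho J. \tag{8}
$$

Next take a gradient step. Since $\nabla\mathcal R(\beta_S)$ vanishes on $S$, (7) shows that $\nabla\mathcal R^e(\beta_S)$ equals $2D^eb$ on $S$. With $h=D^eb/\lambda\in\mathrm{Sp}(S)$,

$$
\mathcal R^e(\beta_S)-\mathcal R^e(\beta_S^e)\ \ge\ \mathcal R^e(\beta_S)-\mathcal R^e(\beta_S-h)
=2h^\top D^eb-\|h\|_e^2\ \ge\ \frac{\|D^eb\|_2^2}{\lambda}.
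$$

Averaging and using Assumption 3 gives $J\ge\Delta^2\|b\|_2^2/\lambda\ge\Delta^2\|b\|_\Sigma^2/\lambda^2$. Thus $\rho J\ge J+2\|b\|_\Sigma^2$, and (8) yields the first inequality.

Finally, $S$ omits some $i\in S_{\rm inv}$, so $a_i=-\gamma_i$. The random features are centered and independent of $x_{\rm inv}$, so
$$\|a\|_\Sigma^2\ge\mathbb E(a_{\rm inv}^\top x_{\rm inv})^2\ge c_{\min}\gamma_i^2\ge g.\qquad\square$$

### B.2 THE SAMPLING ERROR

**Lemma 4** (Uniform deviation). *Let $0<\eta\le1$ and $r>0$, and suppose that*

$$
n\ge C_0\,\eta^{-2}\kappa^2\Big(\kappa^2+\frac{\kappa_{\rm inv}^2}{r}\Big)\Big(k\log\frac{3d}k+\log\frac m\delta\Big).
$$

*With probability at least $1-\delta$, for every $e$ and every $v$ with $\|v\|_0\le k$,*

$$
\Big|\big(\hat{\mathcal R}^e(v)-\hat{\mathcal R}^e(\beta^*)\big)-\big(\mathcal R^e(v)-\sigma^2\big)\Big|\le\eta\big(\|v-\beta^*\|_e^2+r\big). \tag{9}
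$$

*Proof.* Fix $e$ and a set $T$ of size $k$, and let $\hat{\mathbb E}$ be the sample mean in environment $e$. On $\mathrm{Sp}(T\cup S_{\rm inv})\times\mathbb R$, consider the quadratic form

$$
q(u,t)=(\hat{\mathbb E}-\mathbb E)\big[u^\top x^e\,(u^\top x^e-2t\epsilon_{\rm inv})\big].
$$

Give this space the squared norm $\|u\|_e^2+rt^2$. Directions of norm zero almost surely do not affect $q$, and we factor them out. Since $y-v^\top x^e=\epsilon_{\rm inv}-(v-\beta^*)^\top x^e$, the left side of (9) is $|q(v-\beta^*,1)|$ for $v\in\mathrm{Sp}(T)$. It therefore suffices to show that $|q|\le\eta$ on the unit sphere.

At a unit vector, the product in brackets has $\psi_1$ norm at most $K=\kappa(\kappa+2\kappa_{\rm inv}/\sqrt r)$, and $K\ge1$. Apply Bernstein's inequality with deviation $\eta/2$ at each point of a net. A union bound over the net, $T$ and $e$ bounds the failure probability by

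$$
m\,(3d/k)^k\,9^{2k+1}\cdot2\exp\big(-cn\eta^2/(4K^2)\big).
$$

This is at most $\delta$ when $C_0$ is large enough. $\square$

### B.3 COMPARING THE LOSSES

*Proof of Theorem 1.* Take $r=g$ and $\eta=1/(6+12\rho)$. By (3) with $C=324C_0$, the event of Lemma 4 has probability at least $1-\delta$. We work on this event.

For $w\in\mathrm{Sp}(S_{\rm inv})$, (6) and (9) give $\hat{\mathcal R}^e(\beta^*)-\hat{\mathcal R}^e(w)\le\eta g$. Hence

$$
\hat{\mathcal L}_{S_{\rm inv}}(\beta^*)-\hat{\mathcal R}(\beta^*)\le\rho\eta g\le g/12. \tag{10}
$$

Now let $S\ne S_{\rm inv}$ with $|S|\le k$, and let $v\in\mathrm{Sp}(S)$. We have $v-\beta^*=(v-\beta_S)+a+b$, and likewise with $\beta_S^e$ in place of $v$. Cauchy–Schwarz and Lemma 3 give

$$
\|v-\beta^*\|_\Sigma^2\le3\|v-\beta_S\|_\Sigma^2+3G,\qquad
\operatorname{avg}_e\|\beta_S^e-\beta^*\|_e^2\le3G. \tag{11}
$$

Choosing $w=\beta_S^e$ in (2) gives
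$$\hat{\mathcal L}_S(v)\ge(1+\rho)\hat{\mathcal R}(v)-\rho\operatorname{avg}_e\hat{\mathcal R}^e(\beta_S^e).$$
By (5), the population version of the right side is $\sigma^2+G+(1+\rho)\|v-\beta_S\|_\Sigma^2$. Subtract $\hat{\mathcal R}(\beta^*)$, apply (9) at $v$ and at $\beta_S^e$, and bound the errors by (11):

$$
\begin{aligned}
\hat{\mathcal L}_S(v)-\hat{\mathcal R}(\beta^*)
&\ge G+(1+\rho)(1-3\eta)\|v-\beta_S\|_\Sigma^2-(1+2\rho)\eta\,(3G+g)\\
&\ge G-\frac{3G+g}{6}\ \ge\ \frac g3 .
\end{aligned}
$$

Subtracting (10) proves (4). Minimizing over $v$ and using $\beta^*\in\mathcal K$ gives $\hat{\mathcal L}(S)\ge\hat{\mathcal L}(S_{\rm inv})+g/4$. $\square$

## C COMPARISONS AND PROOF OF COROLLARY 2

Nothing in this appendix is used in the proof of Theorem 1.

### C.1 COMPARISON: THE EARLIER ANALYSIS

Numbered items marked "their" refer to Du and Banerjee (2025).

**The argument:** Lemma 3 replaces their spectral bound on the penalty and their division of the supports into two classes. Lemma 4 replaces their separate estimates of the error terms.

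These changes also avoid two gaps. Their Equation (88) diagonalizes the pooled and environmental second-moment matrices in one basis. These matrices do not commute when the support contains an invariant and a spurious feature with nonzero cross moment. Their Equation (80) bounds an absolute difference of empirical risks by zero, although optimality determines only its sign. The net in Lemma 4 supplies the missing control.

**The sample size:** Their Equations (97) and (101), with the union bound that follows, ask for $n$ of order

$$
\rho^2\max\{\sigma^{-4},\ \bar\gamma^{-2}\sigma_0^{-4}\}\;k\log(dm/\delta).
$$

Here $\sigma_0^2$ is a lower bound on the variances of the invariant features, which that derivation treats as uncorrelated. In that case we may take $c_{\min}=\sigma_0^2$. Their normalization $\|x_{\rm inv}\|_2=\|\gamma\|_2=1$ then gives $\bar\gamma\le1$ and, for fixed noise constants, $\kappa^2=O(\sigma_0^{-2})$. Our requirement (3) is therefore $O(\rho^2\bar\gamma^{-2}\sigma_0^{-4}k\log(dm/\delta))$, which is of no larger order.

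**The weight:** Their theorem leaves $\rho$ to the proof, which takes $\rho=2m\sigma^2\lambda_{\max}^3/(D^2\Delta^2)$. Here $\lambda_{\max}\ge\lambda$ is an unrestricted eigenvalue, and $D$ is a lower bound on $|\mathbb E[y\,u^\top x^e]|$ for certain unit eigenvectors $u$. Cauchy–Schwarz gives $D^2\le\lambda_{\max}\mathbb Ey^2$. When a spurious feature is present, we also have $m\ge2$ and $\Delta\le\lambda$. Our threshold is therefore at most $\mathbb Ey^2/\sigma^2$ times theirs, and it involves neither $D$ nor $\lambda_{\max}$.

### C.2 TWO EXAMPLES

In both examples the noise is Gaussian, $\sigma^2=1$ and $\mathbb Ey^2=2$. The invariant support has population loss $1$.

**The order $\lambda^2/\Delta^2$ cannot be lowered in general:** Take $x_{\rm inv}\sim N(0,I_k)$ and $\|\gamma\|_2=1$. Use $k$ spurious features with $\zeta_s=\mathbf 1$, and two environments in which all $(\alpha_j^e)^2$ equal $1/2$ and $3/2$ respectively. Then $\Delta=1/2$ and $2k\le\lambda\le7k/2$.

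On the spurious support, the least risk at noise variance $s$ is $f(s)=2s/(s+2k)$. The pooled risk is $f(1)\le2/3$. Since $|f''|\le k^{-2}$,
$$J=f(1)-\tfrac12\big(f(1/2)+f(3/2)\big)\le\frac1{8k^2}.$$
For $0\le\rho\le2k^2$, this support has population loss at most $11/12$ and beats $S_{\rm inv}$.

**The ball convention cannot be dropped:** Take $k=1$, $\gamma=1$ and $x_{\rm inv}$ uniform on $\{-1,1\}$. Use one spurious feature with $\zeta_s=1/2$ and $(\alpha^e)^2\in\{0.1,0.3\}$. A coefficient $t$ on this feature alone has risk $2(1-t/2)^2+(\alpha^e)^2t^2$, whose minimizer exceeds $1$ in both environments. On $[-1,1]$ both risks are minimized at $t=1$. The penalty vanishes, so the spurious support has population loss $0.7$ for every $\rho$.

### C.3 PROOF OF COROLLARY 2

Theorem 1 gives $\hat S=S_{\rm inv}$. On a fixed support, (2) equals $(1+\rho)\hat{\mathcal R}(v)$ minus a constant, so $\hat{\mathcal R}(\hat\beta)\le\hat{\mathcal R}(\beta^*)$.

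Apply Lemma 4 to the invariant features alone, so that $d=k$, with

$$
\eta=\tfrac12,\qquad r=8C_0\kappa^2\kappa_{\rm inv}^2\,\ell/n,\qquad \ell=k\log3+\log(m/\delta).
$$

Its hypothesis becomes $n\ge8C_0\kappa^4\ell$, which follows from (3). Outside a further event of probability $\delta$, (6) and (9) give

$$
0\ge\hat{\mathcal R}(\hat\beta)-\hat{\mathcal R}(\beta^*)\ge\tfrac12\|\hat\beta-\beta^*\|_\Sigma^2-\tfrac r2 .
$$

Hence $c_{\min}\|\hat\beta-\beta^*\|_2^2\le r$. $\square$
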